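# Characterizing Uniform Transformations Using a Single Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Beckers and Halpern (2019) state that one causal model is a *uniform transformation* of another exactly when some map between their contexts commutes with every allowed intervention. Their proof intersects a family of probability-1 events, one for each intervention, and so needs a countability assumption that the theorem does not make. We give a simpler proof that dispenses with this construction: any one context of positive probability does the job. This proves the theorem as stated, for arbitrary models and arbitrary sets of interventions, when distributions are given by point probabilities, as in their formulas. If nondiscrete measures are admitted, the statement is false. We give a counterexample, and prove corrected versions that include every case covered by the original argument.

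## 1 Introduction

Two descriptions of a system can agree statistically, or they can agree case by case. A coarse model of a disease may predict the same recovery rate for every treatment as a detailed physiological model. It is quite another thing for each patient in the detailed model to have a counterpart in the coarse model who responds in the same way to every treatment. When does the first kind of agreement force the second?

Rubenstein et al. (2017) formalized statistical agreement between causal models using *exact transformations*. Beckers and Halpern (2019) (henceforth BH) called a transformation *uniform* if every distribution on low-level contexts can be matched by a high-level distribution that makes it exact. Their main theorem (Theorem 3.8; we use the numbering of the arXiv version) says that uniformity is the same as case-by-case agreement. The latter condition is built into the definitions of abstraction used in later work (Beckers, Eberhardt, and Halpern 2019; Massidda et al. 2022; Fan and Zhang 2026). We know of no proof of the equivalence besides that of BH.

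To find the counterpart of a low-level context, BH put probability 1 on it and take a matching high-level distribution. For each intervention, they form the set of high-level contexts that respond correctly, and show that it has probability 1. They then use countable additivity to show that the intersection of these sets is nonempty. This is done in an auxiliary result (their Proposition 3.6), which assumes that there are only countably many interventions. That assumption is absent from the theorem, and it fails in their own examples with real-valued variables.

In this paper we keep the idea of putting probability 1 on a low-level context, but reverse the order of what follows. We choose the counterpart *before* looking at any intervention, by taking an arbitrary high-level context of positive probability. One inequality shows that it responds correctly to all of them. The family of events, its intersection, the countability assumption, and the auxiliary proposition all become unnecessary.

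BH do not say which distributions they allow. Their formulas specify a distribution by the probabilities of individual points, which determines it only if it is discrete, and we adopt that reading for the main proof. This is forced if the theorem is to hold as stated, since we show that nondiscrete measures give counterexamples. We treat general measures separately, so that no case covered by BH's argument is lost.

The underlying fact, that an almost sure property holds at each point of positive probability, is of course standard. In the causal literature, Ibeling and Icard (2023, proof of Proposition 1) also select an exogenous setting of positive probability that reproduces a unit's responses, although they start from a joint distribution on counterfactuals.

## 2 Causal models and their transformations: a review

The definitions in this section are those of BH, in abbreviated notation.

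A *causal model* $M$ has exogenous variables $\mathcal U$, endogenous variables $\mathcal V$, a nonempty range $\mathcal R(Y)$ for each variable $Y$, an equation for each endogenous variable, and a set $\mathcal I$ of *allowed interventions*. A *context* is an assignment $u\in\mathcal R(\mathcal U)$ to the exogenous variables, and a *state* is an assignment $v\in\mathcal R(\mathcal V)$ to the endogenous ones. An intervention $\vec X\gets\vec x$ replaces the equations for the variables $\vec X$ by the constants $\vec x$. In the models that BH consider, a context $u$ and an intervention $i$ determine a unique state $M(u,i)$ solving the equations. We use no other property of the equations.

Until Section 3.2, distributions are *discrete*; that is, $\Pr(A)=\sum_{x\in A}\Pr(x)$ for every set $A$. The underlying space may have any cardinality. We write $\delta_x$ for the distribution that gives $x$ probability 1. The *pushforward* of $\Pr$ along a function $h$ is defined by $h(\Pr)(A)=\Pr(h^{-1}(A))$. Since preimages compose, $h(k(\Pr))=(h\circ k)(\Pr)$.

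Fix a low-level model $M_L$, a high-level model $M_H$, a map $\tau:\mathcal R_L(\mathcal V_L)\to\mathcal R_H(\mathcal V_H)$ on states, and a map $\omega:\mathcal I_L\to\mathcal I_H$ on interventions. As in BH, $\omega$ is surjective and preserves the order in which an intervention precedes its extensions; neither property is needed in the proofs. For $i\in\mathcal I_L$, define

$$f_i(u)=\tau(M_L(u,i)),\qquad g_i(w)=M_H(w,\omega(i)).$$

Here and below, $u$ is a low-level context and $w$ is a high-level context. Thus $f_i$ and $g_i$ give the high-level state that results from $i$ according to each of the two models.

**Definition 2.1:** Given distributions $\Pr_L$ and $\Pr_H$ on the contexts of the two models, $(M_H,\Pr_H)$ is an *exact $(\tau\text{-}\omega)$-transformation* of $(M_L,\Pr_L)$ if

$$g_i({\Pr}_H)=f_i({\Pr}_L)\quad\text{for all } i\in\mathcal I_L. \tag{1}$$

$M_H$ is a *uniform $(\tau\text{-}\omega)$-transformation* of $M_L$ if for every $\Pr_L$ there is a $\Pr_H$ satisfying (1). ∎

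In BH's notation, the two sides of (1) are $\Pr_H^{\omega(i)}$ and $\tau(\Pr_L^{i})$.

**Definition 2.2:** A function $\tau_{\mathcal U}:\mathcal R_L(\mathcal U_L)\to\mathcal R_H(\mathcal U_H)$ is *compatible* with $\tau$ if

$$g_i\circ\tau_{\mathcal U}=f_i\quad\text{for all } i\in\mathcal I_L, \tag{2}$$

that is, if $M_H(\tau_{\mathcal U}(u),\omega(i))=\tau(M_L(u,i))$ for all $u$ and $i$. ∎

## 3 From distributions to contexts

We first state the characterization, and then examine what happens for more general measures. All proofs are given in the appendix.

### 3.1 The characterization

**Theorem 3.1** (BH, Theorem 3.8)**:** *The following are equivalent:*

- *(a) $M_H$ is a uniform $(\tau\text{-}\omega)$-transformation of $M_L$;*
- *(b) some function $\tau_{\mathcal U}:\mathcal R_L(\mathcal U_L)\to\mathcal R_H(\mathcal U_H)$ is compatible with $\tau$.*

The reason that (a) implies (b) is easy to put into words. If the low-level context is certainly $u$, then each intervention has only one possible outcome. A high-level context of positive probability can produce only possible outcomes. So it produces the same outcomes as $u$.

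BH derive the theorem from the construction behind their Proposition 3.6. Here that proposition comes out as a consequence, without its countability hypothesis.

**Corollary 3.2:** *If $M_H$ is a uniform $(\tau\text{-}\omega)$-transformation of $M_L$, then there is a single function $\tau_{\mathcal U}$ such that $(M_H,\tau_{\mathcal U}(\Pr_L))$ is an exact $(\tau\text{-}\omega)$-transformation of $(M_L,\Pr_L)$ for every $\Pr_L$.*

### 3.2 Nondiscrete distributions

Now suppose that contexts and states carry $\sigma$-algebras containing all singletons, that the maps $f_i$ and $g_i$ are measurable, and that Definition 2.1 ranges over all probability measures. There may then be no context of positive probability. As the next example shows, the theorem itself can fail in this case. The example adapts the textbook pair of stochastic processes that are modifications of each other without being indistinguishable (Karatzas and Shreve 1991, Section 1.1). Bongers et al. (2021) discuss the same problem of exchanging "for all" and "for almost all" in structural equations.

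**Example 3.3:** Let $K=[0,1]$, let $\mu$ be Lebesgue measure on $K$, and fix $x_0\in K$. Both models have an endogenous variable $X$ with range $K$ and equation $X=x_0$, and a binary endogenous variable $Y$. The model $M_L$ has just one context, and its equation for $Y$ is $Y=0$. The model $M_H$ has one exogenous variable $U$, with range $K$, and $Y=1$ exactly when $X=U$. In both models the allowed interventions are $X\gets x$ for $x\in K$. The maps $\tau$ and $\omega$ are identities.

Under $X\gets x$, the low-level state is $(x,0)$. The high-level state is also $(x,0)$ unless $U=x$, an event of $\mu$-probability 0. Thus $\Pr_H=\mu$ matches the only low-level distribution, and (a) holds. But each high-level context $w$ produces the state $(w,1)$ under $X\gets w$, whereas $M_L$ produces $(w,0)$. So (b) fails. ∎

The example uses only the fact that $\mu$ gives every point probability 0. Any nondiscrete probability measure yields such a $\mu$: condition it on the complement of its countably many points of positive probability. Hence every space that carries a nondiscrete measure is the space of high-level contexts in some counterexample. For general measures, an additional hypothesis is therefore unavoidable.

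**Proposition 3.4:** *For general measures, (a) implies (b) under either of the following hypotheses:*

- *(i) $\mathcal I_L$ is countable;*
- *(ii) the high-level contexts and the high-level states form separable metric spaces with their Borel $\sigma$-algebras, and every $g_i$ is continuous.*

*Conversely, if there is a measurable function compatible with $\tau$, then (a) holds.*

Case (i) and the converse are what BH's argument establishes. (They implicitly assume measurability when they form $\tau_{\mathcal U}(\Pr_L)$; it is automatic if all sets of low-level contexts are measurable.) Case (ii) covers models such as the linear ones in their Example 3.3, where (i) fails.

## 4 Discussion and Conclusions

The original proof was already elementary, and two of its ideas remain in ours: testing uniformity on $\delta_u$, and using the pushforward for the converse, where we have only condensed BH's calculation. The simplification lies in finding the counterpart of $u$. That step no longer combines information from different interventions, which is why it does not matter how many of them there are.

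For the amended statement with nondiscrete measures and countably many interventions, we claim no new idea. Our proof of that case is a shortened form of BH's, and both of its ingredients are needed. Example 3.3 shows that countability cannot simply be dropped. Neither can countable additivity: the same example works with $K=\mathbb N$ if $\mu$ is the finitely additive probability given by a nonprincipal ultrafilter.

## A Appendix: Proofs

**Proof of Theorem 3.1:** Assume (a). Given a low-level context $u$, take $\Pr_H$ satisfying (1) for $\Pr_L=\delta_u$, and choose $\tau_{\mathcal U}(u)$ to be any context $w$ with $\Pr_H(w)>0$. For each $i\in\mathcal I_L$, the state $v=g_i(w)$ satisfies

$$0<{\Pr}_H(w)\le g_i({\Pr}_H)(v)=f_i(\delta_u)(v).$$

The only state to which $f_i(\delta_u)$ gives positive probability is $f_i(u)$. Hence $g_i(w)=f_i(u)$, which is (2).

Assume (b). Given $\Pr_L$, let $\Pr_H=\tau_{\mathcal U}(\Pr_L)$. For each $i\in\mathcal I_L$,

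$$g_i({\Pr}_H)=(g_i\circ\tau_{\mathcal U})({\Pr}_L)=f_i({\Pr}_L), \tag{3}$$

which is (1). ∎

**Proof of Corollary 3.2:** Take the compatible function given by Theorem 3.1 and apply (3). ∎

**Proof of Proposition 3.4:** The converse is again (3). For the forward direction, fix $u$ and take $\Pr_H$ satisfying (1) for $\Pr_L=\delta_u$. By (1), each set $D_i=\{w:g_i(w)\ne f_i(u)\}$ is null. It suffices to find a context outside all the sets $D_i$, since we can take it to be $\tau_{\mathcal U}(u)$.

In case (i), such a context exists because countably many null sets cannot cover the space.

In case (ii), fix a countable base for the topology on high-level contexts. The union of its null members is null, so we can choose $w$ outside this union. Every open set containing $w$ then has positive probability. Each $D_i$ is null, and it is open because $g_i$ is continuous. So no $D_i$ contains $w$. ∎
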